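# Online Anomaly Thresholding under Unknown Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

An online anomaly detector must decide whether each score exceeds the $(1-q)$-quantile of its own unknown distribution, and it may abstain. Existing finite-sample guarantees for this task assume independent scores. We determine what is achievable when the scores are dependent over an *unknown* time scale $\tau$.

1. We prove a time-uniform inequality that bounds a dependent sum by its own largest falls. It needs no block length, bandwidth or variance estimate.
2. On a stationary stream, an algorithm that does not know $\tau$ makes $O(\tau\log(1/\alpha))$ mistakes over the entire infinite stream, with probability $1-\alpha$. This is optimal. Its abstains follow the iterated-logarithm rate of the stream's actual variance.
3. When the stream also has an unknown number $K$ of segments, mistakes and abstains together can be held to $\widetilde O\big(\sqrt{q\tau KT}+\Psi(\tau)+\Psi^*(K)\big)$. Here $\Psi$ is any chosen function and $\Psi^*$ is its Legendre transform. Every algorithm is matched by one such choice, up to logarithmic factors, at all $(K,\tau)$ where its risk is nontrivial.

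## 1. Introduction and Motivation

A deployed anomaly detector turns scores into alarms by comparing them with a threshold. Sun, Sankararaman and Narayanaswamy (2024) gave this step a statistical formulation. A score is anomalous when it exceeds the $p$th quantile of its own distribution, labels are never revealed, and the algorithm may abstain. Using the confidence sequences (CS) of Howard and Ramdas (2022), they obtained zero mistakes and $O(\sqrt{T\log\log T})$ abstains on an i.i.d. stream of length $T$, and extended this to well-separated change points. They left temporal dependence and gradual drift open.

Monitoring data are rarely independent. Traffic comes in bursts, load follows daily cycles, and scores are often computed from overlapping windows. If the time scale $\tau$ of the dependence is known, one can widen the CS by a factor of about $\sqrt\tau$. An unknown $\tau$ creates two obstacles.

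First, no shrinking CS is valid for all $\tau$, because a stream that has looked independent so far may be in a long regime that is about to end. Second, once the distribution is allowed to change, a burst can be read either as a cluster of anomalies or as a new normal. The two readings give different labels to the same data.

Counting mistakes and abstains makes both obstacles measurable. This paper finds the cost of each.

### 1.1. Desiderata under temporal dependence

**(i) Bounded mistakes.** On a stationary stream, the number of mistakes should not grow with $T$. It should be zero if the stream is i.i.d.

**(ii) Low abstention.** Abstains should be governed by the fluctuations that the stream really has.

**(iii) Adaptation to change.** Change points and drift should be handled without a separation assumption, at a cost close to that of an algorithm that knows the dependence.

**(iv) No prior knowledge.** The algorithm should need neither a mixing time, nor a variance, nor the number of changes.

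### 1.2. Main results and technical contributions

**1. A self-normalized inequality for dependent data (Theorems 3 and 4).** A centered sum is unlikely to rise far above $\tau$ unless it also suffers falls of comparable total size. The falls are observable, so they can replace a variance estimate. This gives a finite-sample CS in which an assumed bound on $\tau$ affects only a term of order $1/t$.

**2. Unknown dependence costs $\Theta(\tau\log(1/\alpha))$ mistakes (Theorems 1 and 5).** Without a bound on $\tau$, the CS may exclude the true quantile, but only on weak evidence. Algorithm 1 demands more evidence against a candidate threshold the more often it has already contradicted that candidate. This caps the total number of mistakes.

**3. The price of confusing change with dependence is a Legendre transform (Theorems 2, 6 and 7).** The minimax rate is $\sqrt{q\tau KT}$ when $K$ or $\tau$ is known, where $q=1-p$. No algorithm attains it when both are unknown. Algorithm 2 pays an extra $\Psi(\tau)+\Psi^*(K)$, which depends on $T$ only through logarithmic factors. Varying $\Psi$ traces out everything that is achievable. The same algorithm handles gradual drift.

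## 2. Notations and Problem Formulation

A *window* is an interval of consecutive times. For a distribution function $F$ and an interval $I$, we write $F(I)$ for the mass of $I$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Online Data Stream

The scores $(S_t)_{t\ge1}$ are real random variables adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The marginal distribution function $F_t$ of $S_t$ is continuous.

**Definition 2.1 (Memory).** The stream has *memory* $\tau\ge1$ if, for all $x\in\mathbb R$ and $0\le s<t$, almost surely
$$\Big|\sum_{r=s+1}^{t}\big(\mathbb P(S_r\le x\mid\mathcal F_s)-F_r(x)\big)\Big|\le\tau-1.\tag{1}$$

In words, knowing the past changes the expected number of future exceedances by less than $\tau$. Examples include:

- independent streams, with $\tau=1$;
- $\phi$-mixing streams, with $\tau=1+\sum_j\phi_j$;
- functions of a stationary Markov chain, with $\tau=O(t_{\rm mix})$;
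- seasonal streams that are independent given a uniformly random phase, with $\tau$ equal to the period.

Over a finite horizon, our results also cover geometrically $\beta$-mixing streams, such as Gaussian autoregressions, with $\tau=O(\log T)$. See Appendix E.

**Definition 2.2 (Segments).** A *$(K,b)$-stream* is one for which $\{1,\dots,T\}$ splits into at most $K$ windows, called segments, each with a continuous reference law $F$ such that $\sum_{t\in\text{segment}}\|F_t-F\|_\infty\le b$.

When $b=0$, the marginals are piecewise constant with at most $K-1$ change points. We call a stream *stationary* if all $F_t$ equal one law $F$.

### 2.2. Anomaly Definition

Fix a known $p\in[1/2,1)$ and let $q=1-p$. Let $Q_t=\inf\{x:F_t(x)\ge p\}$. The label at time $t$ is $y_t=\mathbf 1(S_t>Q_t)$. On a stationary stream we write $Q$ for $Q_t$.

### 2.3. Algorithms and Performance Measures

After seeing $S_1,\dots,S_t$, a possibly randomized algorithm outputs $\hat y_t\in\{0,1,*\}$, where $*$ is an abstain. Mistakes are false positives and false negatives. We set
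$$\text{Errors}=\text{Mistakes}+\text{Abstains}=\#\{t\le T:\hat y_t\ne y_t\}.$$
The *risk* $\mathcal R_{\mathcal A}(K,\tau)$ of an algorithm $\mathcal A$ is the supremum of its expected errors over $(K,0)$-streams with memory $\tau$. It is nondecreasing in both arguments. Never raising an alarm has risk $qT$, so only risks well below $qT$ are of interest.

## 3. Lower Bounds: Unknown dependence has a price

The first result shows that abstaining can no longer prevent all mistakes.

**Theorem 1.** Fix $\alpha<1/8$ and an algorithm for infinite streams whose expected errors are $o(T)$ on every i.i.d. stream. For all large $\tau$, there is a stationary Markov stream with memory $\tau$ on which, with probability at least $2\alpha$, the algorithm makes at least $\frac\tau4\ln\frac1{8\alpha}-1$ mistakes.

The second result gives the cost of estimation and the cost of confusing change with dependence.

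**Theorem 2.** For every algorithm $\mathcal A$, all integers $T,K\ge1$, and all $\tau\ge1$:

- **(a)** $\mathcal R_{\mathcal A}(K,\tau)\ge\frac1{40}\min\{qT,\sqrt{q\tau KT}\}$.
- **(b)** $\mathcal R_{\mathcal A}(1,\tau)+\mathcal R_{\mathcal A}(K,1)\ge\frac1{128}\min\{qT,K\tau\}$.

**Remark 2.1.** Take $K=\tau=\lceil\sqrt{qT}\rceil$. The rate in (a) is of order $(qT)^{3/4}$ at both $(1,\tau)$ and $(K,1)$. By (b), every algorithm has risk of order $qT$ at one of them.

**Proof sketch.** For (b), take a stationary stream with about $K$ bursts of length $\tau$. Conditioned on the positions of the bursts, it is an independent stream with change points. The two descriptions disagree on most labels inside the bursts. Full proofs are in Appendix D.

## 4. Special Case I: Stationary stream with a known bound on the memory

### 4.1. Bounding a sum by its own falls

A *walk* is an adapted process with $Z_0=0$ and $|Z_t-Z_{t-1}|\le1$. It has *memory* $\tau$ if $|\mathbb E[Z_t-Z_s\mid\mathcal F_s]|\le\tau-1$ for all $s<t$. It is *$(\tau,v)$-regular* if, in addition,
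$$\mathbb E[(Z_t-Z_s)^2\mid\mathcal F_s]\le v(t-s)+2\tau^2 .$$
For a window $J=(s,t]$, let $Z_J=Z_t-Z_s$. Given an integer $k\ge1$, define
$$\mathrm{Fall}_J=\max\sum_i(-Z_{J_i}),\qquad \mathrm{Rise}_J=\max\sum_i Z_{J_i}.$$
Both maxima range over families of at most $k$ disjoint windows $J_i\subseteq J$, including the empty family.

**Theorem 3.** Let $Z$ be a walk with memory $\tau$.

**(a)** For every $z>0$,
$$\mathbb P\big(\exists t:\ Z_t\ge z\ \text{ and }\ \mathrm{Fall}_{[1,t]}<z/12\big)\le\exp\Big(-\min\Big\{k,\Big\lfloor\frac z{72\tau}\Big\rfloor\Big\}\Big).$$

**(b)** Suppose $Z$ is $(\tau,v)$-regular, and fix $n$. With probability at least $1-e^{-k}$, every family of at most $k$ disjoint windows $J_i\subseteq[1,n]$ satisfies
$$\sum_i|Z_{J_i}|\le28\big(\sqrt{vnk}+\tau k\big).$$

The event in (a) involves neither $\tau$ nor $v$, so it can be used as a test. Part (b) shows that the observed falls are never much larger than a Bernstein bound computed with the true $\tau$ and $v$.

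### 4.2. The confidence sequence

For a candidate threshold $x$, let
$$Z_J(x)=\#\{s\in J:S_s>x\}-q|J|,$$
and define $\mathrm{Fall}_J(x)$ and $\mathrm{Rise}_J(x)$ from this walk.

**Definition 4.1 (Certificates).** Given $k$ and a *patience* $w\ge1$, the window $J$ certifies $x$

- as *low* if $Z_J(x)>24\,\mathrm{Fall}_J(x)+144kw$;
- as *high* if $-Z_J(x)>24\,\mathrm{Rise}_J(x)+144kw$.

For $\alpha\in(0,1)$, let $k_t=\lceil\ln(32\log_2^2(2t)/\alpha)\rceil$. Let $C_t$ be the set of $x$ that $[1,t]$ does not certify when $k=k_t$.

On a stationary stream with memory $\tau$, let $v$ be any number for which the walk $Z(Q)$ is $(\tau,v)$-regular. One can always take $v=4q\tau$ (Lemma 1). For a function of a Markov chain, with $\tau=Ct_{\rm mix}$, one can take $v$ to be the long-run variance of the labels (Appendix E).

**Theorem 4.** On a stationary stream with memory $\tau\le w$, with probability at least $1-\alpha$, for all $t\ge1$,
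$$Q\in C_t\qquad\text{and}\qquad F(C_t)\le C\Big(\sqrt{\frac{vk_t}{t}}+\frac{wk_t}{t}\Big).$$

**Remark 4.1.** The leading term contains the true variance $v$, which the procedure is not told. A pessimistic choice of $w$ affects only the second term.

## 5. Special Case II: Stationary stream with unknown memory

If $w<\tau$, the true quantile may be certified. By Theorem 3(a), with high probability this happens only while $|Z_{[1,t]}(Q)|=O(\tau\log(1/\alpha))$. Such a state can last a long time, so the number of mistakes needs separate control.

At time $t$, let
$$\mathrm{FN}(x)=\#\{s<t:\hat y_s=0,\ S_s>x\},\qquad \mathrm{FP}(x)=\#\{s<t:\hat y_s=1,\ S_s\le x\}.$$
These are the mistakes the algorithm would have made so far if $x$ were the true threshold. Both counts are observable.

> **Algorithm 1. Thresholding with unknown memory**
>
> **Input:** $p$, $\alpha$, and a patience $w\ge1$ (default $w=1$).
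>
> Abstain at $t=1$. At each $t\ge2$, use the window $J=[1,t-1]$ and $k=k_{t-1}$.
>
> 1. If every $x<S_t$ is certified low and satisfies $\mathrm{FN}(x)\le2Z_J(x)$, output $0$.
> 2. Otherwise, if every $x\ge S_t$ is certified high and satisfies $\mathrm{FP}(x)\le-2Z_J(x)$, output $1$.
> 3. Otherwise, abstain.

Only $O(t)$ values of $x$ need checking, and each fall is computed by a dynamic program in $O(kt)$ time.

**Theorem 5 (Main result for Algorithm 1).** Consider a stationary stream with any memory $\tau$. With probability at least $1-\alpha$, all of the following hold.

- Over the entire infinite stream, $\text{Mistakes}\le600\,\tau\ln(8e/\alpha)$.
- If $\tau\le w$, and in particular if the stream is i.i.d., there are no mistakes.
- For all $T$, $\ \text{Abstains}\le C\big(\sqrt{vTk_T}+(\tau+w)k_T\ln(2T)\big)$.

**Remark 5.1.** By Theorem 1, the mistake bound is optimal up to a constant factor, in both $\tau$ and $\alpha$. Desiderata (i), (ii) and (iv) are met.

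**Remark 5.2.** On an i.i.d. stream, $\tau=1$ and $v=pq$. The leading term is then that of Theorem 2 of Sun et al. (2024), multiplied by a factor of order $\sqrt q$. Protection against dependence therefore costs nothing in rate.

## 6. The General Case

Now both $K$ and $\tau$ are unknown. The user chooses a *price function* $\Psi:[1,\infty)\to[0,\infty]$, which states how many extra errors are acceptable on a stream with memory $\tau$. Define
$$\Psi^*(K)=\sup_{r\ge1}\big(Kr-\Psi(r)\big)_+,\qquad \nu(w)=1+\Big\lfloor4\inf_{r\ge w}\frac{\Psi(r)}r\Big\rfloor .$$
Either quantity may be infinite.

A window is *$w$-balanced* if some threshold $\theta$ satisfies $|Z_J(\theta)|\le w$ for all its subwindows $J$. Algorithm 2 splits time into epochs, ending an epoch when it stops being balanced. After $\nu(w)$ epochs at patience $w$, it doubles its patience. Epochs serve only to set the patience, and no data are discarded.

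> **Algorithm 2. General thresholding algorithm**
>
> **Input:** $p$, $\alpha$, $T$, $\Psi$. Set $k=\lceil\ln(4T^5/\alpha)\rceil$, $w=1$, $c=0$, $a=1$.
>
> At each time $t$:
>
> 1. Find the shortest window $[s,t-1]$, with $s\ge1$, that certifies $S_t$ with patience $w$. Output $0$ if it certifies low and $1$ if it certifies high. Abstain if there is no such window.
> 2. If $[a,t]$ is not $w$-balanced, end the epoch: set $a\leftarrow t+1$ and $c\leftarrow c+1$.
> 3. If $c=\nu(w)$, set $w\leftarrow2w$ and $c\leftarrow0$.

**Theorem 6 (Main result for Algorithm 2).** On every $(K,b)$-stream with memory $\tau$,
$$\mathbb E[\text{Errors}]\le Ck^3\Big(\sqrt{q\tau KT}+\Psi(\tau+b)+\Psi^*(K)\Big).$$
If the stream is stationary, then with probability at least $1-\alpha$ there are at most $Ck^3(\tau+\Psi(\tau))$ mistakes, and none if $\tau=1$.

The table lists some choices of $\Psi$, with $b=0$.

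| Prior knowledge | $\Psi(r)$ | Bound on the extra cost |
|---|---|---|
| $\tau\le\tau_0$ | $0$ for $r\le\tau_0$, otherwise $\infty$ | $K\tau_0$ |
| $K\le K_0$ | $K_0r$ | $K_0\tau$ |
| none | $r^2$ | $\tau^2+K^2$ |
| none | $e^r$ | $e^\tau+K\ln K$ |
| none | $r\ln r$ | $\tau\ln\tau+e^K$ |

By the first two rows, knowing either parameter suffices to match Theorem 2(a) up to logarithmic factors whenever $K\tau\le qT$. The next theorem shows that no trade-off lies outside this family.

**Theorem 7 (Algorithm 2 matches every algorithm).** For every horizon $T$ and every algorithm $\mathcal A$, there is a single $\Psi$ such that
$$\mathcal R_{\text{Algorithm 2}}(K,\tau)\le Ck^3\,\mathcal R_{\mathcal A}(K,\tau)$$
simultaneously for all $(K,\tau)$ with $\mathcal R_{\mathcal A}(K,\tau)<qT/256$.

**Gradual drift.** Suppose $\sum_t\|F_{t+1}-F_t\|_\infty\le V$, and let $L=\lceil T^{1/3}\rceil$. Start a new segment after $\lceil T/L\rceil$ rounds, or as soon as the law has moved by more than $V/L$. This gives $K\le2L$ and $b\le2VT^{1/3}$. With $\Psi(r)=r^2$, Theorem 6 bounds the expected errors by
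$$\widetilde O\big((\sqrt\tau+V^2)\,T^{2/3}+\tau^2\big),$$
with neither $V$ nor $\tau$ known. For fixed $q$, the exponent $2/3$ is optimal even for independent scores, because the streams that prove Theorem 2(a) have bounded variation when $K=L$ and $\tau=1$.

**Proof sketch of Theorem 6.** Take $b=0$. Once $w\ge\tau$, certificates from inside the current segment are correct, and a segment of length $n$ costs $\widetilde O(\sqrt{q\tau n}+w)$. While $w<\tau$, certificates can be wrong. But a balanced epoch has small falls, so by Theorem 3(a) its balancing threshold mislabels only $\widetilde O(\tau)$ points, however long the epoch is. There are $\widetilde O(1+\Psi(\tau)/\tau)$ such epochs. Finally, when $w$ exceeds the natural fluctuations, only $O(K)$ more epochs can end. The definition of $\nu$ then keeps $Kw$ below a multiple of $\Psi^*(K)$.

## 7. Related Work

**Thresholding and tracking.** The closest work is Sun et al. (2024), whose model we use. They combine the CS of Howard and Ramdas (2022) with the change detector of Shekhar and Ramdas (2023). Liang, Ren and Chen (2026) obtain minimax rates for tracking a quantile under change points and drift, for independent data. Gafni, Iyengar and Zeevi (2026) study mean tracking under multiple change points. Choosing among nested windows goes back to Lepski (1990); see also Mazzetto and Upfal (2023).

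**Inference under dependence.** Finite-sample bounds such as those of Paulin (2015) and Mirzaei et al. (2025) take mixing information as an input. Hsu et al. (2019) estimate it for reversible chains on a known finite state space. Self-normalized intervals (Shao, 2010) and the CS of Gnettner and Kirch (2025) and Kutta and Shao (2026) avoid this input, with asymptotic coverage guarantees. Li, Lei and Wu (2026) give coverage-error rates for fixed-sample quantile intervals. We know of no earlier finite-sample bound on the total mistakes of a thresholding rule that has no mixing information.

**Change versus dependence.** It is well known that regime changes and long memory imitate each other (Diebold and Inoue, 2001; Berkes et al., 2006). Theorem 2(b) uses this observation. Theorems 6 and 7 determine its cost.

**Techniques.** Approximating a dependent sum by a martingale is due to Gordin (1969). Theorem 3(a) is inspired by the drawdown law of Brownian motion (Taylor, 1975) and by clocks built from level crossings, as in Vovk (2012). Obtaining exponential tails by iterating stopping times, as in Theorem 3(b), follows Hoffmann-Jørgensen (1974).

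## 8. Discussion

Exact coverage is impossible under unknown dependence, but the harm caused by miscoverage can be bounded. On a stationary stream it is $\Theta(\tau\log(1/\alpha))$ mistakes in total. When changes are also possible, a designer must divide an extra cost between $\tau$ and $K$, and Legendre duality describes all the options.

The paper is theoretical, and its constants are not tuned for practice. Algorithm 2 uses the horizon and is optimal only up to logarithmic factors. On non-stationary streams it controls mistakes and abstains together, so it does not reproduce the magnitude-dependent mistake bounds of Sun et al. (2024). We have not treated offline datasets.

---

# Supplementary Materials

## A. Proof of Theorem 3 and two lemmas

Fix a horizon $n$ and a scale $d>0$. Let $\sigma_0=0$. Let $\sigma_i$ be the first time $t\in(\sigma_{i-1},n]$ with $|Z_t-Z_{\sigma_{i-1}}|\ge d$, or $n$ if there is none.

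*Step $i$* has displacement $Z_{\sigma_i}-Z_{\sigma_{i-1}}$. It is *up* if the displacement is at least $d$ and *down* if it is at most $-d$. In either case it is *completed*. Every displacement has absolute value less than $d+1$.

### A.1. Proof of part (a)

It suffices to treat $t\le n$ and then let $n\to\infty$. Put $j=\min\{k,\lfloor z/(72\tau)\rfloor\}$. We may assume $j\ge1$. Take $d=z/(12j)$, so that $d\ge6\tau$.

The martingale $\mathbb E[Z_n\mid\mathcal F_t]$ stays within $\tau-1$ of $Z_t$. By optional stopping, each displacement has conditional mean at most $2\tau-2$. If $\pi$ is the probability that step $i$ is up given $\mathcal F_{\sigma_{i-1}}$, then
$$\pi d-(1-\pi)(d+1)\le2\tau-2,\qquad\text{so}\qquad \pi\le\frac{d+2\tau-1}{2d+1}\le\frac23 .$$
Let $X$ count the steps that are not up among the first $10j$. Successive conditioning gives $\mathbb E\,2^{-X}\le(5/6)^{10j}$. Hence
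$$\mathbb P(X<j)\le\big(2(5/6)^{10}\big)^j\le e^{-j}.$$

Now suppose $Z_t\ge z=12jd$ and $\mathrm{Fall}_{[1,t]}<jd$. Down steps occupy disjoint windows and $j\le k$, so fewer than $j$ of them are completed by time $t$. If $u$ up steps are completed by time $t$, then
$$12jd\le Z_t<(u+1)(d+1)\le\tfrac76(u+1)d .$$
Thus $u\ge10j$. The first $10j$ steps are therefore completed by time $t$, and $X<j$. ∎

### A.2. Proof of part (b)

Take $d=9(\sqrt{vn/k}+\tau)$. Call a step *short* if it is completed and lasts at most $2n/k$ rounds.

Condition on $\mathcal F_{\sigma_{i-1}}$, with $\sigma_{i-1}=s$, and let $t=\min\{n,s+\lfloor2n/k\rfloor\}$. For $s\le r\le t$, the martingale $\mathbb E[Z_t-Z_s\mid\mathcal F_r]$ is within $\tau$ of $Z_r-Z_s$. By Doob's maximal inequality, step $i$ is short with conditional probability at most
$$\frac{2vn/k+2\tau^2}{(d-\tau)^2}\le\frac1{32}.$$
If $k$ steps are completed, at least $k/2$ of them are short. This has probability at most $2^k32^{-k/2}\le e^{-k}$.

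Otherwise, let $\tilde Z_t$ be the value of $Z$ at the end of the last step completed by time $t$, or $0$ if there is none. Then $|Z_t-\tilde Z_t|<d$, and $\tilde Z$ has total variation at most $k(d+1)$. For at most $k$ disjoint windows,
$$\sum_i|Z_{J_i}|\le k(d+1)+2kd\le28\big(\sqrt{vnk}+\tau k\big).\qquad∎$$

### A.3. Two lemmas

**Lemma 1 (Counts are regular).** Consider a segment of a $(K,b)$-stream with memory $\tau$. Let $F$ be its reference law, $Q$ the $p$th quantile of $F$, and $m=\tau+b$. The following hold within the segment, from any starting time.

- **(a)** The walk $Z(Q)$ has memory $m$. If $b=0$, it is $(\tau,4q\tau)$-regular.
- **(b)** For $I=(x,x']$, with infinite endpoints allowed, the walk with increments $\mathbf 1(S_t\in I)-F(I)$ is $(3m,16\tau F(I))$-regular.

*Proof.* Let $\delta_r=\mathbf 1(S_r\in I)-F_r(I)$. By (1), the walk with increments $\delta_r$ has memory $\tau'$, where $\tau'=\tau$ for a half-line and $\tau'=2\tau$ in general. Using $|\delta_r|\le\delta_r+2F_r(I)$,
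$$\begin{aligned}\mathbb E\Big[\Big(\sum_{r=s+1}^t\delta_r\Big)^2\Big|\mathcal F_s\Big]&=\sum_r\mathbb E\Big[\delta_r^2+2\delta_r\,\mathbb E\Big[\sum_{r<r'\le t}\delta_{r'}\Big|\mathcal F_r\Big]\,\Big|\,\mathcal F_s\Big]\\&\le2\tau'\sum_r\mathbb E\big[|\delta_r|\,\big|\,\mathcal F_s\big]\le2\tau'\Big(2\sum_rF_r(I)+\tau'\Big).\end{aligned}\tag{2}$$
Centering at $F(I)$ in place of $F_r(I)$ changes any window sum by at most $b$ for a half-line and by at most $2b$ in general. This proves (a) and the memory claim in (b). For the second moment in (b), with $\ell=t-s$, we get the bound
$$2\cdot4\tau\big(2\ell F(I)+4b+2\tau\big)+2(2b)^2\le16\tau F(I)\ell+2(3m)^2.\qquad∎$$

Let $N_J(I)=\#\{s\in J:S_s\in I\}$. Write $\langle x,\theta\rangle$ for the interval $(\min\{x,\theta\},\max\{x,\theta\}]$, and put
$$B_J(\theta,w)=|Z_J(\theta)|+24\max\{\mathrm{Fall}_J(\theta),\mathrm{Rise}_J(\theta)\}+144kw .$$

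**Lemma 2 (Comparison).** Fix a window $J$, a patience $w$, and $\theta\in\mathbb R$.

- **(a)** If $J$ does not certify $\theta$, then every $x$ certified low is below $\theta$, and every $x$ certified high is above $\theta$.
- **(b)** If $N_J\langle x,\theta\rangle>B_J(\theta,w)$, then $J$ certifies $x$, as low if $x<\theta$ and as high if $x>\theta$.

*Proof.* For $x\le x'$ and every window $J'$, we have $Z_{J'}(x)=Z_{J'}(x')+N_{J'}(x,x']$. So $Z_J$ and $\mathrm{Rise}_J$ are nonincreasing in $x$, and $\mathrm{Fall}_J$ is nondecreasing. Low certificates therefore pass to smaller thresholds and high certificates to larger ones, which gives (a).

For (b) with $x<\theta$,
$$Z_J(x)=Z_J(\theta)+N_J(x,\theta]>24\,\mathrm{Fall}_J(\theta)+144kw\ge24\,\mathrm{Fall}_J(x)+144kw .$$
The case $x>\theta$ is symmetric. ∎

## B. Proofs of Theorems 4 and 5, stationary setting

By the choice of $k_t$, we have $\sum_{i\ge0}\exp(-k_{2^i})\le\alpha/16$.

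**Step 1: false certificates are small.** Let $E_i$ be the event that, for some $t$, the window $[1,t]$ certifies $Q$ low and $2^i\le Z_{[1,t]}(Q)<2^{i+1}$.

On $E_i$ we have $t\ge2^i$, so $k_t\ge k_{2^i}$. Hence the fall computed with $k_{2^i}$ windows is less than $2^i/12$, and $2^i>72wk_{2^i}$. Theorem 3(a) gives
$$\mathbb P(E_i)\le\exp(-k_{2^i})+\exp\big(1-2^i/(72\tau)\big).$$
If $\tau\le w$, the second term can be dropped, because $E_i$ is empty unless $2^i>72\tau k_{2^i}$. High certificates obey the same bounds.

Let $z_0=72\tau\ln(8e/\alpha)$. The second terms sum to at most $\alpha/4$ over the indices with $2^i\ge z_0$. So, outside an event of probability $\alpha/8+\alpha/2$:

- if $\tau\le w$, then $Q$ is never certified;
- in every case, $Q$ is certified only when $|Z_{[1,t]}(Q)|<2z_0$.

**Step 2: mistakes.** Suppose round $t$ is a false negative. Then $Q<S_t$, so line 1 of Algorithm 1 applies to $x=Q$. Thus $Q$ is certified low and $\mathrm{FN}(Q)\le2Z_J(Q)<4z_0$. Since $\mathrm{FN}(Q)$ is the true number of earlier false negatives, there are at most $4z_0+1$ in total.

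The same argument applies to false positives, and $8z_0+2\le600\tau\ln(8e/\alpha)$. If $Q$ is never certified, there are no mistakes and $Q\in C_t$ for all $t$.

**Step 3: concentration on dyadic scales.** For $n=1,2,4,\dots$, let
$$\beta_n=\sqrt{vnk_{2n}}+(\tau+w)k_{2n},\qquad \epsilon_n=A\beta_n/n,$$
where $A$ is a large absolute constant. Choose $x_n^-$ with $F(x_n^-)=p-\epsilon_n$, or $x_n^-=-\infty$ if $\epsilon_n\ge p$. Choose $x_n^+$ with $F(x_n^+)=p+\epsilon_n$, or $x_n^+=\infty$ if $\epsilon_n\ge q$.

Apply Theorem 3(b) on $[1,2n]$, with $k=k_{2n}$, to $Z(Q)$ and to the walks of Lemma 1(b) for $(x_n^-,Q]$ and $(Q,x_n^+]$. Outside an event of probability $3\alpha/16$, the following hold for all $n$.

- For every window $J\subseteq[1,2n]$ and every $k\le k_{2n}$, the quantities $|Z_J(Q)|$, $\mathrm{Fall}_J(Q)$ and $\mathrm{Rise}_J(Q)$ are at most $40\beta_n$.
- For each of the two intervals $I$, both $N_{[1,n]}(I)$ and $N_{(n,2n]}(I)$ differ from $nF(I)$ by at most $28(\sqrt{32\tau A\beta_nk_{2n}}+3\tau k_{2n})\le A\beta_n/2$.

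The last inequality uses $\tau k_{2n}\le\beta_n$ and holds for large $A$. The total failure probability in Steps 1 and 3 is less than $\alpha$.

**Step 4: width and abstains.** Let $n\le t<2n$ and $J=[1,t]$. For any real $x\le x_n^-$, put $N=N_J(x,Q]$. Then $N\ge A\beta_n/2$. For large $A$ this exceeds $B_J(Q,w)$, so $x$ is certified low by Lemma 2(b). Moreover, by Step 2, at time $t+1$,
$$\mathrm{FN}(x)\le N+\mathrm{FN}(Q)\le N+600\beta_n\le2N-80\beta_n\le2Z_J(x).$$
The symmetric statements hold for all real $x\ge x_n^+$.

Hence $C_t\subseteq(x_n^-,x_n^+)$ and $F(C_t)\le2\epsilon_n$. Since $k_{2n}\le2k_t$, this proves Theorem 4.

In the rounds $(n,2n]$, Algorithm 1 abstains only on scores in $(x_n^-,x_n^+]$. There are at most $3A\beta_n$ of these. Summing over dyadic $n<T$ proves Theorem 5. ∎

## C. Proofs of Theorems 6 and 7, general case

Let $m=\tau+b$. By the definition of $\Psi^*$,
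$$Km\le\Psi(m)+\Psi^*(K).\tag{3}$$
We may assume $K\le T$, $m\le T$ and $\Psi(m)<\infty$, as otherwise the numerical bounds are trivial. The claim of no mistakes for $\tau=1$ uses only Sections C.1 and C.2, which do not need the last assumption.

On each segment, $F$ and $Q$ denote the reference law and its $p$th quantile. We first count errors against the reference labels $y_t'=\mathbf 1(S_t>Q)$.

### C.1. The good event

Let $\mathcal G$ be the event that every window $J$ lying inside a segment satisfies:

- **(G1)** $J$ does not certify $Q$ with patience $m$.
- **(G2)** $|Z_J(Q)|$, $\mathrm{Fall}_J(Q)$ and $\mathrm{Rise}_J(Q)$ are at most $C(\sqrt{q\tau k|J|}+mk)$.
- **(G3)** For every interval $I\subseteq\mathbb R$, $\ \frac12|J|F(I)-Cmk\le N_J(I)\le2|J|F(I)+Cmk$.

**Lemma 3.** $\mathbb P(\mathcal G)\ge1-\alpha/T$.

*Proof.* For (G1), fix the start of $J$, a sign, and a level $i$ with $2^i\le|Z_J(Q)|<2^{i+1}$. There are at most $2T^2$ choices. A low certificate forces $2^i>72km$ and $\mathrm{Fall}_J(Q)<2^i/12$, and a high certificate is symmetric. By Theorem 3(a) and Lemma 1(a), each choice has probability at most $e^{-k}$.

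For (G2), apply Theorem 3(b) and Lemma 1(b), with $I=(Q,\infty)$, to each of at most $T^2$ windows.

For (G3), split $\mathbb R$ into $T$ half-open intervals of $F$-mass $1/T$. Apply the same two results to each window and each union of consecutive intervals, at most $T^4$ cases in all. The AM–GM inequality gives $28(\sqrt{16\tau F(I)|J|k}+3mk)\le\frac12|J|F(I)+Cmk$. Any interval lies between two such unions whose masses differ by at most $2/T$, which changes only $C$.

The total failure probability is at most $4T^4e^{-k}\le\alpha/T$. ∎

Sections C.2 to C.4 are deterministic on $\mathcal G$, as is the next lemma.

**Lemma 4 (Few scores are close to a threshold).** Let $[a,e]$ be a window of length $n$ inside a segment. Let $\theta\in\mathbb R$, $A\ge0$ and $B\ge mk$. The number of $t\in[a,e]$ with
$$N_{[a,t-1]}\langle S_t,\theta\rangle\le\sqrt{A(t-a)}+B$$
is at most $C(\sqrt{An}+Bk)$.

*Proof.* Consider such a $t$ with $2^i\le t-a<2^{i+1}$. The lower bound in (G3) gives
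$$|F(S_t)-F(\theta)|\le\rho_i:=C2^{-i}\big(\sqrt{A2^i}+B\big).$$
So $S_t$ lies in an interval of $F$-mass at most $2\rho_i$ that depends only on $i$ and $\theta$. By the upper bound in (G3), at most $C(\sqrt{A2^i}+B)$ rounds in this range qualify. Sum over the at most $k$ values of $i$, and add one for $t=a$. ∎

### C.2. Rounds with patience at least $m$

Let $W$ be the final patience. Consider a round $t$ with $w\ge m$, in a segment that starts at $a$. Put $J=[a,t-1]$.

If $J$ certifies $S_t$, the shortest certifying window lies inside the segment. By (G1) and Lemma 2(a), the output is then $y_t'$. So an error requires that $J$ not certify $S_t$. By Lemma 2(b) and (G2), this implies
$$N_J\langle S_t,Q\rangle\le C\big(\sqrt{q\tau k(t-a)}+k(m+W)\big).$$
Apply Lemma 4 to each segment and use the Cauchy–Schwarz inequality. These rounds contribute at most
$$C\big(\sqrt{q\tau kKT}+k^2K(m+W)\big)\tag{4}$$
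errors.

### C.3. Rounds with patience below $m$

These rounds form an initial part of the stream. They use at most $k$ patience values, each for at most $\nu(w)\le1+4\Psi(m)/m$ epochs. Intersecting these epochs with the segments gives at most $K+k(1+4\Psi(m)/m)$ windows. We show that each such window $[a,e]$ contains at most $Ck^2m$ errors.

An epoch with its last round removed is balanced. So there is a $\theta$ with $|Z_J(\theta)|\le w$ for all $J\subseteq[a,e-1]$. No such $J$ certifies $\theta$. Its fall and rise at $\theta$ are at most $kw$, so
$$B_J(\theta,w)\le B_J(\theta,m)\le169km .$$

First compare the outputs with the labels given by $\theta$. Let $t\in[a,e]$. If $[a,t-1]$ certifies $S_t$, then the output is $\mathbf 1(S_t>\theta)$ by Lemma 2(a). Otherwise $N_{[a,t-1]}\langle S_t,\theta\rangle\le169km$ by Lemma 2(b). By Lemma 4, the output differs from $\mathbf 1(S_t>\theta)$ in at most $Ck^2m$ rounds.

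Next compare $\theta$ with $Q$. By (G1), the window $[a,e-1]$ does not certify $Q$ with patience $m$. Lemma 2(b) then gives $N_{[a,e-1]}\langle Q,\theta\rangle\le169km$. So $\mathbf 1(S_t>\theta)$ differs from $y_t'$ in at most $169km+1$ rounds of $[a,e]$.

In total, these rounds contribute at most
$$Ck^3\big(Km+\Psi(m)\big)\tag{5}$$
errors.

### C.4. The final patience

Cut the time axis at the segment boundaries and after every $\lceil T/K\rceil$ rounds. This makes at most $2K-2$ cuts. By (G2), every resulting window is $w_0$-balanced, where
$$w_0=C\big(\sqrt{q\tau kT/K}+mk\big).$$
An epoch ended by the algorithm at patience $w\ge w_0$ is not $w$-balanced, so it straddles a cut. Epochs are disjoint, so there are at most $2K-2$ such epochs.

Suppose $W>1$, and let $w=W/2$. Then $\nu(w)$ epochs ended at patience $w$, so either $w<w_0$ or $\nu(w)<2K$. In the second case, the definition of $\nu$ gives an $r\ge w$ with $\Psi(r)<Kr/2$. Hence $\Psi^*(K)\ge Kr/2\ge KW/4$. In all cases,
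$$KW\le C\big(\sqrt{q\tau kKT}+kKm+\Psi^*(K)\big).\tag{6}$$

### C.5. Proof of Theorem 6

Combining (3) to (6) gives the stated bound on $\mathcal G$, for errors against $y'$. The complement of $\mathcal G$ adds at most $\alpha\le Km$ to the expectation. Passing from $y'$ to $y$ adds at most
$$\sum_t\mathbb P(y_t\ne y_t')=\sum_t|F_t(Q)-p|\le Kb\le Km .$$
Both terms are absorbed by (3).

On a stationary stream, take $K=1$ and $b=0$. Every window then lies inside the only segment, so on $\mathcal G$ no round with $w\ge\tau$ is a mistake. The remaining rounds are covered by (5), and there are none when $\tau=1$. ∎

### C.6. Proof of Theorem 7

Write $\mathcal R=\mathcal R_{\mathcal A}$. Set $\Psi(r)=128\,\mathcal R(1,r)$ if $\mathcal R(1,r)<qT/256$, and $\Psi(r)=\infty$ otherwise. Fix $(K,\tau)$ with $\mathcal R(K,\tau)<qT/256$. We bound the three terms of Theorem 6.

- By Theorem 2(a), $\sqrt{q\tau KT}\le40\,\mathcal R(K,\tau)$.
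- By monotonicity of the risk, $\Psi(\tau)\le128\,\mathcal R(K,\tau)$.
- If $\Psi(r)<\infty$, then $\mathcal R(1,r)+\mathcal R(K,1)<qT/128$. Theorem 2(b) then forces $Kr\le\Psi(r)+128\,\mathcal R(K,1)$. Hence $\Psi^*(K)\le128\,\mathcal R(K,\tau)$. ∎

## D. Proofs of the lower bounds

Let $P_0$ be uniform on $(0,p)$ and $P_1$ uniform on $(p,1)$. Their mixture with weights $p$ and $q$ is uniform on $(0,1)$, with $p$th quantile $p$.

### D.1. Proof of Theorem 1

Draw a regime $G_1\sim\mathrm{Bernoulli}(q)$. At each later time, redraw it from the same law with probability $1/\tau$, and otherwise keep it. Given the regimes, draw $S_t\sim P_{G_t}$ independently. This is a stationary Markov stream. It has memory $\tau$, because $\sum_{j\ge1}(1-1/\tau)^j=\tau-1$.

Let $n=\lfloor\frac{\tau}{2q}\ln\frac1{8\alpha}\rfloor$. The event $G_1=\dots=G_n=0$ has probability
$$p(1-q/\tau)^{n-1}\ge\tfrac12e^{-2qn/\tau}\ge4\alpha .$$
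Given this event, the first $n$ scores are i.i.d. from $P_0$.

On an i.i.d. stream from $P_0$, the algorithm makes $o(n)$ expected errors. So, for large $\tau$, it raises at least $qn/2$ alarms in $n$ rounds with probability at least $1/2$. On the Markov stream, all these alarms are false positives. ∎

### D.2. Proof of Theorem 2(a)

Let $\ell=\min\{\lfloor\tau\rfloor,T\}$ and $K'=\min\{K,\lfloor T/\ell\rfloor\}$. Then $\frac12\min\{K\tau,T\}\le K'\ell\le T$. Put
$$n=\lfloor T/(K'\ell)\rfloor,\qquad \epsilon=\tfrac13\min\{1,(qn)^{-1/2}\}.$$
Define two laws that are uniform on each of $(0,1)$, $(1,2)$ and $(2,3)$, with respective masses
$$P_+:\ (p-\epsilon q,\ \epsilon q,\ q),\qquad P_-:\ (p,\ \epsilon q,\ q-\epsilon q).$$
A score in $(1,2)$ is benign under $P_+$ and anomalous under $P_-$. We have $\mathrm{KL}(P_-\|P_+)\le\chi^2(P_-\|P_+)\le3\epsilon^2q$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation.

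Form $K'$ segments of length $n\ell$, and choose $P_+$ or $P_-$ for each by an independent fair coin. Within a segment, make $n$ independent draws and repeat each one $\ell$ times. Fill any remaining rounds with fresh draws from the last law. For every outcome of the coins, the stream has memory $\tau$.

In each of the first $K'n\ell\ge T/2$ rounds, the score lies in $(1,2)$ with probability $\epsilon q$. On that event, its value has the same conditional law under both choices. Only the fewer than $n$ earlier draws of the segment carry information about the coin, so the algorithm errs with conditional probability at least $1/4$. Averaged over the coins, the expected errors are at least
$$\frac{\epsilon qT}{8}\ge\frac1{40}\min\{qT,\sqrt{q\tau KT}\}.\qquad∎$$

### D.3. Proof of Theorem 2(b)

For $K\le2$, part (a) gives $\mathcal R_{\mathcal A}(1,\tau)\ge\frac1{40}\min\{qT,\tau\}$, which suffices. For $K\ge3$, put
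$$\ell=\lfloor\tau\rfloor,\qquad h=\lfloor(K-1)/2\rfloor,\qquad n=\lfloor h/(2q)\rfloor,\qquad T'=\min\{T,n\ell\}.$$
Split time into blocks of length $\ell$ with a uniformly random offset. Make each block a *burst* with probability $q$, independently. Draw scores independently, from $P_1$ in bursts and from $P_0$ elsewhere. This stream is stationary with memory $\tau$, and $y_t=1$ throughout every burst.

The first $T'$ rounds meet at most $n+1$ blocks. Let $\omega$ record the offset and the types of these blocks, and let $E$ be the event that at most $h$ of them are bursts.

Given $\omega\in E$, the first $T'$ scores are independent and form at most $2h+1\le K$ segments. Extend this stream to length $T$ by continuing its last segment, and call its labels $y^\omega$. Inside a burst, $y_t^\omega=0$ with probability $p\ge1/2$.

In a round with $y_t=1$ and $y_t^\omega=0$, the output is an error for at least one of the two labelings. Therefore
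$$\mathcal R_{\mathcal A}(1,\tau)+\mathcal R_{\mathcal A}(K,1)\ge\frac12\sum_{t\le T'}\mathbb P(E\text{ holds and }t\text{ is in a burst}).$$
By Markov's inequality, the blocks other than that of $t$ contain at least $h$ bursts with probability at most $nq/h\le1/2$. Each term of the sum is thus at least $q/2$, and the right side is at least $qT'/4$. Finally, $qn\ell\ge h\ell/4\ge K\tau/32$. ∎

## E. Markov and $\beta$-mixing streams

**Markov chains.** Let $S_t$ be a function of a stationary Markov chain. Let $\gamma(j)$ be the chain's worst-case total variation distance from stationarity after $j$ steps, so that $\gamma(j)\le2^{-\lfloor j/t_{\rm mix}\rfloor}$. Then (1) holds with $\tau=1+\sum_j\gamma(j)=O(t_{\rm mix})$.

In the expansion (2) for the labels, term $r$ is the conditional mean of a function of the state at time $r$ that is bounded by $2\tau$. So the conditional second moment differs from the stationary one by at most $4\tau\sum_j\gamma(j)$. The stationary one equals $(t-s)\sigma^2+O(\sum_jj\gamma(j))$, where $\sigma^2$ is the long-run variance of the labels. Both corrections are $O(t_{\rm mix}^2)$. Hence the walk $Z(Q)$ is $(Ct_{\rm mix},\sigma^2)$-regular.

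**Proposition 8.** Let $g\ge1$ be an integer. Suppose that
$$\mathbb E\sup_x|\mathbb P(S_t\le x\mid\mathcal F_s)-F_t(x)|\le\eta\qquad\text{whenever }t-s\ge g .$$
Then $S_{1:T}$ agrees, with probability at least $1-T^3\eta$, with a stream that satisfies (1) for the same $F_t$ and for $\tau=2g+2$.

*Proof.* Let $\Gamma_s=\sum_{t=s+1}^T\sup_x|\mathbb P(S_t\le x\mid\mathcal F_s)-F_t(x)|$, so that $\Gamma_s\le T$. By Markov's inequality and a union bound, the event $D=\{\max_s\Gamma_s>g\}$ has probability at most $T^2\eta$.

Let $\rho$ be the first $s$ with $\mathbb P(D\mid\mathcal F_s)\ge1/T$, or $T$ if there is none. Doob's inequality gives $\mathbb P(\rho<T)\le T^3\eta$. Replace all scores after time $\rho$ by independent draws from $F_t$.

For $s\ge\rho$, the left side of (1) for the new stream is zero. For $s<\rho$, optional stopping bounds it by $\Gamma_s+\mathbb E[\Gamma_{\rho\wedge t}\mid\mathcal F_s]$. Since $\mathbb P(D\mid\mathcal F_s)<1/T$, this is at most $g+(g+1)$. ∎

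The high-probability arguments in Appendices A to C use the laws $F_t$ only through (1) and Definition 2.2. So Theorems 4 to 6 hold for such streams up to time $T$, with $\tau=2g+2$ and $v=4q\tau$, after adding $T^3\eta$ to the failure probabilities and $T^4\eta$ to the expected errors. Under geometric $\beta$-mixing, $g=O(\log T)$ makes both terms negligible.
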